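# Priority-Zone Nearest Neighbor Guidance Can Drive Car-like Agents to Infinity at Arbitrarily High Steering Gain

Claude

*Autonomous unpublished manuscript*

*Abstract* - In Masoud's rendezvous protocol each agent follows its nearest neighbor outside a priority zone of radius $\varepsilon$. Car-like agents track this guidance with speed gain $K_1$ and steering gain $K_2$, and are claimed to meet whenever $K_2\gg K_1$. This paper shows that no such gain ratio suffices when the cars turn the shorter way toward their targets. For every $K_2\ge K_1$ there is an open set of initial states of four cars from which every solution escapes to infinity. The cars start in two pairs at any distance above $C\varepsilon K_2/K_1$, where $C$ is an absolute constant, and this distance grows like $\frac{2}{243\pi}\varepsilon K_1^2K_2t^3$. For every $K_2\ge3K_1$, a symmetric group of six cars with initial diameter $3\varepsilon$ expands exponentially. Both constructions extend, with other rates, to concave speed laws and smooth steering laws of positive slope. For four cars the speed at the initial separation must then be large enough.

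Rendezvous control, nonholonomic agents, nearest neighbor protocol, state-dependent switching

List of Symbols:

- $X_i,\theta_i$: position and heading of agent $i$
- $e(\theta)$: the unit vector $(\cos\theta,\sin\theta)$
- $U_i,\alpha_i$: guidance vector and heading error of agent $i$
- $f,g$: speed law and steering law
- $d,\Gamma$: length and direction of the segment joining the midpoints of two pairs
- $m,\beta$: mean heading of a pair, and half the difference of its headings
- $r,p,q$: relative position within a pair, and its lateral and forward components
- $\eta$: misalignment $m-\Gamma$ of a pair
- $\sigma$: nominal amplitude of $\beta$

## I. Introduction

A rendezvous controller for vehicles is often built in two layers. The outer layer computes a velocity that would bring single integrators together, and the inner layer steers each vehicle toward that velocity. In the outer layer of Masoud [1], an agent follows its nearest neighbor outside a small priority zone. Proposition-7 of [1] asserts that cars using this guidance converge to a common point if their steering gain is much larger than their speed gain. Its argument replaces each heading by the direction of the guidance vector.

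Rendezvous of unicycles has been established by time-varying feedback [2], by discontinuous feedback [3], and for cars that merge on coming close [4]. Roza, Maggiore and Scardovi [5] proved that a different two-layer controller succeeds at high steering gain on every fixed sensing graph with a globally reachable node. The closest earlier work is that of Marshall, Broucke and Francis, who studied proportional steering in cyclic pursuit, at constant speed [6] and at speed proportional to distance [7]. The regular formations of [7] can expand, but raising the steering gain makes them shrink. Steinberg and Solovey [8] refuted an aggregation guarantee for robots with binary sensors. They used pairs of robots that deadlock and never see the other pairs.

The examples below also use pairs, but these pairs target one another infinitely often, and high gain does not prevent their divergence. Two cars travel side by side, facing away from a distant pair. When they are more than $\varepsilon$ apart, they turn toward each other. Once inside each other's zones, they begin to turn back toward the distant pair, one to the left and one to the right. They cross and leave the zones long before completing these turns, and the cycle repeats. The resulting weave stabilizes the wrong heading, somewhat as vibration stabilizes Kapitza's inverted pendulum [9].

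The paper gives two constructions for the model of section II. Section III proves that, for $K_2\ge K_1$ and sufficiently separated pairs, the weave survives small asymmetric changes of the initial state and lasts forever. It also finds the exact asymptotic escape law (Proposition-4). One might still hope to choose the gains according to the initial diameter, or to impose a low speed limit. Section IV shows that neither restores a guarantee for all initial states when $K_2\ge3K_1$ (Proposition-5).

## II. The control protocol

Consider $N$ agents in the plane. The *target* of agent $i$ is the nearest agent $j$ with $|X_j-X_i|>\varepsilon$. If there is none, it is the farthest agent; this case never arises below. Ties go to the lowest index. The guidance vector is $U_i=X_j-X_i$. This is the protocol of [1] with one neighbor and unit weights.

Let $\alpha_i\in(-\pi,\pi]$ be the angle from $e(\theta_i)$ to $U_i$, with $\alpha_i=0$ if $U_i=0$. In [1] this error is written as $\arg U_i-\theta_i$ without specifying a branch. The present choice makes a car turn the shorter way and needs no shared compass. Nothing is claimed for a branch tied to a global frame. The agents obey

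$$\dot X_i=f(|U_i|)\,e(\theta_i),\qquad \dot\theta_i=g(\alpha_i).\tag{1}$$

The closed loop in equations (52)–(53) of [1] has

$$f(s)=K_1s,\qquad g(\alpha)=K_2\alpha.\tag{2}$$

More generally, $f$ may be any concave nondecreasing function on $[0,\infty)$ with $f(0)=0$, and $g$ any odd $C^2$ function on $[-\pi,\pi]$, such that

$$0<f(s)\le K_1s\quad(s>0),\qquad g'\ge K_2\ge K_1.\tag{3}$$

This class includes the saturated law $f(s)=\min(K_1s,V)$. Concavity implies that $f$ is $K_1$-Lipschitz and that $\log f$ is a 1-Lipschitz function of $\log s$.

Solutions are taken in the sense of Krasovskii, as for the nearest neighbor models in [10]. A solution is an absolutely continuous curve whose derivative lies, almost everywhere, in the convex hull of the limit values of the right side of (1). This includes all Carathéodory and Filippov solutions. Since the right side grows at most linearly, two standard facts apply [11, §§7–8]:

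1. Solutions exist from every state and extend to all $t\ge0$.
2. A sequence of solutions with convergent initial states has a subsequence converging, uniformly on bounded intervals, to a solution.

In the proofs, lengths are measured in units of $\varepsilon$. This replaces $f(s)$ by $f(\varepsilon s)/\varepsilon$ and preserves (3). Unless stated otherwise, constants in $O(\cdot)$ depend only on $g$. In particular, $K_1=O(1)$.

## III. Protocol analysis for four agents

This section first computes how much amplitude is lost in one turn. It then balances that loss against the gain inside the zone, and finally controls the direction of travel.

### III.1- A single swing

**Proposition-1:** Fix $a_0,a_1>0$ and put $k=2a_1/(3a_0)$. Let $\tau>0$ and $\beta(0)=B>0$. Suppose that on $[0,\tau]$, for as long as $|\beta|\le B$,

$$\dot\beta=-a_0-a_1\beta+O(B^2),\qquad \dot I=\rho\,(1+O(B^2))\sin\beta,\tag{4}$$

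where $\rho>0$ and $0\le\dot\rho/\rho=O(1)$. Suppose also that $I(0)=0$ and $I>0$ on $(0,\tau)$. If $B$ is small enough, then $|\beta|\le B$ on $[0,\tau]$ and $\tau=O(B)$. If moreover $I(\tau)=0$, then $B'=-\beta(\tau)$ satisfies

$$\tau=\frac{2B}{a_0}+O(B^2),\qquad B-O(B^2)\le B'\le B-kB^2+O(B^3).\tag{5}$$

For constant $\rho$, $B'=B-kB^2+O(B^3)$. The constants depend only on $a_0,a_1$ and those in the hypotheses.

**Proof:** While $|\beta|\le B$, the angle decreases at rate $a_0+O(B)$, so this period lasts $O(B)$. If $\beta$ never reaches zero, then $I(\tau)>0$ and there is nothing more to prove.

Otherwise, scale $\rho$ and $I$ so that $\rho=1$ when $\beta=0$. Then $(\rho-1)\sin\beta$ is nonpositive and is $O(B^2)$. Integrating with $\beta$ as the variable gives

$$a_0I=\frac{B^2-\beta^2}{2}-\frac k2(B^3-\beta^3)-E+O(B^4),\qquad 0\le E=O(B^3),\tag{6}$$

with $E=0$ for constant $\rho$. The right side is negative at $\beta=-B$, so that value is not reached.

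If $I(\tau)=0$, then $B'>0$ and

$$B^2-B'^2=k(B^3+B'^3)+2E+O(B^4).$$

Hence $B-B'=O(B^2)$, which gives the formula for $\tau$. Dividing by $B+B'=2B+O(B^2)$ gives the remaining claims. ∎

### III.2- Two pairs of cars

Let $N=4$. Call $\{1,2\}$ the pair $+$ and $\{3,4\}$ the pair $-$. Let $c_\pm$ be their midpoints, and write $c_+-c_-=d\,e(\Gamma)$. For the pair $+$ put

$$\theta_1=m+\beta,\quad\theta_2=m-\beta,\quad\eta=m-\Gamma,\quad r=X_1-X_2=p\,e(m+\tfrac\pi2)+q\,e(m).\tag{7}$$

For the pair $-$, use the same definitions after rotating its positions and headings by $\pi$, keeping $\Gamma$ unchanged. Small $\eta$ and $\beta$ thus mean that a pair faces away from the other pair. Only such states are used, and on them these coordinates are smooth. Exchanging the labels of two partners reverses the signs of $\beta,p,q$.

Define

$$a_0=g(\tfrac\pi2),\quad a_1=g'(\tfrac\pi2),\quad b_0=g(\pi),\quad b_1=g'(\pi),\quad k=\frac{2a_1}{3a_0},\tag{8}$$

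$$\sigma=\left(\frac{b_0}{k f(d)}\right)^{1/3},\qquad\kappa=\frac{f(d)}d.\tag{9}$$

By (3), $\kappa\le b_1$ and $1/d=O(\sigma^3)$.

Let $\sigma_0>0$ be a sufficiently small constant depending only on $g$. The initial set $\Omega$ consists of the states with $\sigma<\sigma_0$ in which both pairs satisfy

$$|r|<1,\qquad\big||\beta|-\sigma\big|<\tfrac12\sigma^{3/2},\qquad|q|<\tfrac12\sigma^{7/4},\qquad|\eta|<\tfrac14\sigma.\tag{10}$$

The larger set $W$ consists of the states with $\sigma<\sigma_0$ in which both pairs satisfy

$$\begin{gathered}|r|<2,\qquad|q|<2\sigma^{7/4},\qquad|\eta|<\tfrac12\sigma,\qquad|\beta|<\sigma+2\sigma^{3/2},\\ |\beta|>\sigma-2\sigma^{3/2}\quad\text{if }|r|\le1.\end{gathered}\tag{11}$$

Both sets are open in the full twelve-dimensional state space. The set $\Omega$ contains states with every separation $d$ for which $f(d)>b_0/(k\sigma_0^3)$. A pair is *inside* if $|r|<1$ and *outside* if $|r|>1$.

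**Proposition-2:** Along any solution in $W$, the following equations hold almost everywhere. For a pair that is outside, with $\tilde\beta=\beta\operatorname{sgn}p$,

$$\begin{aligned}\dot{\tilde\beta}&=-a_0-a_1\tilde\beta+O(\sigma^2),&\tfrac{\mathrm d}{\mathrm dt}|r|&=2f(|r|)(1+O(\sigma^2))\sin\tilde\beta,\\ \dot m&=-a_1(q/p)(1+O(\sigma)),&\dot q&=-a_1q\,(1+O(\sigma)).\end{aligned}\tag{12}$$

For a pair that is inside,

$$\begin{aligned}\tfrac{\mathrm d}{\mathrm dt}|\beta|&=b_0+O(\sigma),&\dot p&=2f(d)\beta\,(1+O(\sigma^2)),\\ \dot m&=-b_1\eta+O(\sigma^2),&\dot q&=O(\sigma).\end{aligned}\tag{13}$$

If $\chi_\pm$ is the indicator that the pair $\pm$ is inside, then

$$0<\dot d=f(d)\sum_\pm\chi_\pm(1+O(\sigma^2))+O(1),\qquad \dot\Gamma=\kappa\sum_\pm\chi_\pm(\eta_\pm+O(\sigma^3))+O(\sigma^4).\tag{14}$$

The times at which a pair has $|r|=1$ are isolated. At such a time it passes outward if $p\beta>0$ and inward if $p\beta<0$.

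**Proof:** Let $v_1,v_2$ be the speeds of the partners. Differentiating (7) gives

$$\dot p=(v_1+v_2)\sin\beta-q\dot m,\qquad\dot q=(v_1-v_2)\cos\beta+p\dot m.\tag{15}$$

*Outside.* Since $|r|<2$ and $d$ is large, the partners target each other, so $v_1=v_2=f(|r|)$. Also $|p|>1/2$, and by relabeling we may assume $p>0$. With $\psi=-\arctan(q/p)=O(\sigma^{7/4})$,

$$\dot\theta_1=-g(\tfrac\pi2+\beta-\psi),\qquad\dot\theta_2=g(\tfrac\pi2+\beta+\psi).$$

The half-difference gives $\dot\beta$. The half-sum is $\psi\,(a_1+O(\sigma))$ by the mean value theorem. The other two equations in (12) follow from (15).

*Inside.* Assume $\beta>0$. For either agent $Y$ of the other pair, $X_i-Y=d\,e(\Gamma)+O(1)$. Each target therefore has bearing $\Gamma+\pi+O(\sigma^3)$. Since $\beta\pm\eta>\sigma/3$, the heading errors are

$$\alpha_1=\pi-(\beta+\eta)+O(\sigma^3),\qquad\alpha_2=-\pi+(\beta-\eta)+O(\sigma^3).$$

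Both lie strictly between $-\pi$ and $\pi$. Expanding $g$ gives the equations for $\beta$ and $m$.

Next, $|X_i-Y|=(X_i-Y)\cdot e(\Gamma)+O(1/d)$. Minimizing over $Y$ gives

$$|U_1|-|U_2|=r\cdot e(\Gamma)+O(1/d)=q\cos\eta-p\sin\eta+O(\sigma^3)=O(\sigma).$$

Thus $v_1-v_2=O(\sigma)$. Also $v_i=f(d)(1+O(\sigma^3))$, because $|U_i|=d+O(1)$. Substitution in (15) completes (13).

*Midpoints.* The headings of a pair make angles $\eta\pm\beta=O(\sigma)$ with its outward direction. Its speeds are $f(d)(1+O(\sigma^3))$ inside and $O(1)$ outside. Resolving the velocities along and across $e(\Gamma)$ gives (14).

All these estimates hold for either choice of a tied target, and hence for convex combinations.

*Boundary.* At $|r|=1$, for either the inside or the outside field,

$$r\cdot\dot r=p(v_1+v_2)\sin\beta+q(v_1-v_2)\cos\beta.$$

For the outside field the second term vanishes. For the inside field it is negligible, since the first term has order $\sigma^{-2}$. All possible velocities near such a state therefore move $|r|$ strictly in the direction given by the sign of $p\beta$. ∎

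### III.3- The weave

Call a period spent inside a *crossing*, and a period spent outside a *swing*.

**Proposition-3:** Suppose a solution starts in $\Omega$ and stays in $W$ on $[0,T)$, where $T<\infty$. Then all the conditions defining $W$, except possibly those on $\eta_\pm$, also hold at $T$.

Moreover, let $J\subset[0,T]$ be an interval of length at most one, and evaluate $\sigma$ at its left end. On $J$:

(a) $d$ and $\sigma$ change by factors $1+O(\sigma)$, and each pair is inside for time $O(\sigma)$.

(b) The swings of a pair contribute $O(\sigma^{9/4})$ to the net change of $m$.

(c) If $J$ has length one, each pair is inside for time $w(1+O(\sigma^{1/2}))$, where $w=a_1\sigma/(3b_0)$.

**Proof:** *Time scales.* By (14), $0<\dot d/d=O(1)$. Thus $\sigma$ is nonincreasing and changes by a bounded factor in unit time.

During a crossing, $\beta$ keeps its sign and $|\dot p|$ has order $\sigma^{-2}$. A crossing therefore lasts $O(\sigma^2)$. To a swing, apply Proposition-1 with angle $\tilde\beta$, $\rho=1$ and

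$$I=\frac12\int_1^{|r|}\frac{\mathrm ds}{f(s)}.$$

It shows that $|\beta|$ never exceeds its value at the start of the swing. It also gives $I=O(\sigma^2)$, and hence $|r|\le1+O(\sigma^2)$. A completed swing has duration of order $\sigma$ and reverses the sign of $\beta$. Successive swings consequently have opposite signs of $p$.

In an interval of length $\ell\le1$, each pair is therefore inside for time $O(\sigma^2+\ell\sigma)$. By (14), $d$ and $\sigma$ change by factors $1+O(\sigma^2+\ell\sigma)$. This proves (a). Over one swing and the following crossing, these factors are $1+O(\sigma^2)$.

*One cycle.* Fix a pair. Let $B_n,q_n,\sigma_n$ be the values of $|\beta|,q,\sigma$ at the start of its $n$-th swing. That swing reduces $|\beta|$ by $kB_n^2+O(\sigma_n^3)$.

In the next crossing, $p$ travels a distance $2+O(\sigma_n^{7/2})$ while $|\beta|=B_n(1+O(\sigma_n))$. By (9) and (13), this takes time

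$$\frac{k\sigma_n^3}{b_0B_n}(1+O(\sigma_n)).\tag{16}$$

Therefore

$$B_{n+1}=B_n-kB_n^2+\frac{k\sigma_n^3}{B_n}+O(\sigma_n^3).$$

Put $z_n=B_n-\sigma_n$. Since $z_n=O(\sigma_n^{3/2})$ and $\sigma_{n+1}=\sigma_n+O(\sigma_n^3)$, expansion gives

$$z_{n+1}=(1-3k\sigma_n)z_n+O(\sigma_n^3).\tag{17}$$

The equations for $q$ give, for some $c>0$ depending only on $g$,

$$|q_{n+1}|\le(1-c\sigma_n)|q_n|+O(\sigma_n^3).\tag{18}$$

For small $\sigma_0$, these recursions preserve the bounds

$$|z_n|\le\sigma_n^{3/2},\qquad|q_n|\le\sigma_n^{7/4}.\tag{19}$$

Indeed, the contractions $3k\sigma_n^{5/2}$ and $c\sigma_n^{11/4}$ exceed both the errors $O(\sigma_n^3)$ and the decrease of the bounds themselves, which is $O(\sigma_n^{7/2})$.

The initial partial crossing changes $\beta$ by $O(\sigma^2)$ and $q$ by $O(\sigma^3)$. Hence (10) gives (19) at the first swing, and so at all swings.

Throughout cycle $n$, even if it is cut short at $T$, we have

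$$|q|\le|q_n|+O(\sigma_n^3),\qquad|\beta|\le B_n+O(\sigma_n^2).$$

Also $|\beta|\ge B_n-O(\sigma_n^2)$ whenever $|r|\le1$. Together with (19) and $|r|\le1+O(\sigma^2)$, these bounds prove the first assertion. If $T$ falls in the initial crossing, that assertion follows directly from (10).

*Summing cycles.* By (5), (16) and (19), completed swings and full crossings in $J$ last

$$\frac{2\sigma}{a_0}(1+O(\sigma^{1/2}))\qquad\text{and}\qquad\frac{k\sigma^2}{b_0}(1+O(\sigma^{1/2})),$$

respectively. The ratio of the second to the first is $w(1+O(\sigma^{1/2}))$. Incomplete cycles contribute only $O(\sigma^2)$ to the time inside. This proves (c).

By (12), a completed swing changes $m$ by

$$-\frac{2a_1}{a_0}\sigma q_n\operatorname{sgn}p+O(\sigma^{13/4}).$$

The sign of $p$ alternates, while $q_{n+1}-q_n=O(\sigma^{11/4})$. Two successive swings thus contribute $O(\sigma^{13/4})$ together. There are $O(1/\sigma)$ such couples in $J$. The boundedly many leftover swings or parts of swings contribute $O(\sigma^{11/4})$. This proves (b). ∎

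### III.4- Escape

**Proposition-4:** Assume (3) and let $N=4$. Every solution starting in the open set $\Omega$ stays in $W$, and its separation $d$ increases to infinity. In the original length units,

$$d(t+1)-d(t)=\frac{\varepsilon a_0}{\sigma(t)^2}\big(1+O(\sigma(t)^{1/2})\big).\tag{20}$$

The set $\Omega$ contains states with every initial separation satisfying $f(d)>C_g\varepsilon$, where $C_g$ depends only on $g$. For the controller (2), this condition may be taken as $d>C\varepsilon K_2/K_1$ with an absolute constant $C$, and

$$\lim_{t\to\infty}\frac{d(t)}{t^3}=\frac{2\,\varepsilon K_1^2K_2}{243\pi}.\tag{21}$$

**Proof:** Suppose the solution first leaves $W$ at a finite time $T$. By Proposition-3, one pair then has $|\eta|=\sigma/2$. The signs and pairs are treated identically, so assume $\eta_+(T)=\sigma(T)/2$.

Equations (13)–(14) and Proposition-3(a,b) show that each $\eta$ changes by $O(\sigma^2)$ in time at most one. Since $|\eta(0)|<\sigma(0)/4$, we must have $T>1$.

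Consider the interval $[T-1,T]$. Let $\Delta$ denote change over it, and evaluate all other quantities at its left end. Integrating (13)–(14) and using Proposition-3 gives

$$\Delta\eta_+=-w\big[(b_1+\kappa)\eta_++\kappa\eta_-\big]+O(\sigma^{9/4}),\tag{22}$$

$$\Delta d=2f(d)\,w\,(1+O(\sigma^{1/2})).\tag{23}$$

Here $\eta_+=\sigma/2+O(\sigma^2)$ and $\eta_-\ge-\sigma/2$. Hence

$$\Delta\eta_+\le-\tfrac12b_1w\sigma+O(\sigma^{9/4}).$$

By (9) and concavity of $f$, we have $-\Delta\log\sigma\le\frac13\Delta\log d\le\Delta d/(3d)$. Thus (23) gives

$$-\Delta\sigma\le\tfrac23\kappa w\sigma+O(\sigma^{5/2}).$$

Since $\kappa\le b_1$,

$$\Delta\left(\eta_+-\frac\sigma2\right)\le-\left(\frac{b_1}2-\frac\kappa3\right)w\sigma+O(\sigma^{9/4})\le-\frac{a_1}{18}\sigma^2+O(\sigma^{9/4})<0.$$

But $\eta_+-\sigma/2$ is negative at $T-1$ and zero at $T$. This contradiction shows that the solution never leaves $W$.

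Equation (23) now holds on every unit interval. Since $2f(d)w=a_0/\sigma^2$, it gives (20). As $\sigma<\sigma_0$, it follows that $d\to\infty$.

One may take $C_g=b_0/(k\sigma_0^3)$. For (2), measure time in units of $1/K_2$. Then $g(\alpha)=\alpha$, so all constants are absolute. With $\mu=K_1/K_2$ we have $a_0=\pi/2$ and $\sigma^3=3\pi^2/(4\mu d)\to0$. Equation (20) yields

$$d(t+1)^{1/3}-d(t)^{1/3}\longrightarrow\frac\pi6\left(\frac{4\mu}{3\pi^2}\right)^{2/3}.$$

Summing and cubing gives $d(t)/t^3\to2\mu^2/(243\pi)$. Restoring the units gives (21). ∎

Divergence also occurs when each agent sums the displacements to its first $L$ priority neighbors, as allowed in [1], provided $N\ge4L$ and $K_2\ge LK_1$. Apply Proposition-4 to the speed law $f(Ls)$, at a separation with $f(Ld)>C_g\varepsilon$. Replace each of the four cars by at least $L$ consecutively numbered cars in the same state. Throughout $W$, the first $L$ neighbors of each car are then copies of its former target, so the four-car solution lifts to a solution of the larger system. No openness is claimed for these larger groups.

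## IV. Escape from a small initial diameter

The preceding example needs a high speed at the initial separation. The next one has no such requirement, but starts from a symmetric state.

**Proposition-5:** Assume (3) with $K_2\ge3K_1$, and let $N=6$. There is an initial state of diameter $3\varepsilon$ whose solution is unique, switches finitely often in every bounded interval, and has diameter $D(t)\to\infty$. For the controller (2),

$$\lim_{t\to\infty}\frac1t\log\frac{D(t)}{\varepsilon}=\frac{3\sqrt3}{8}K_1.\tag{24}$$

Furthermore, for every $R$ there is a nonempty open set of initial states of diameter below $4\varepsilon$ from which every solution reaches a diameter above $R$.

**Proof:** Place one car at $(y,x)$ with heading $\beta$. Obtain the other five, including their headings, by repeated reflection in the lines through the origin at angles $0$ and $\pi/3$. The first car is at distance $x$ from the first line and at distance $h=y\sin\frac\pi3-x\cos\frac\pi3$ from the second.

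The cars form an equiangular hexagon with sides alternating between $2x$ and $2h$. All its diagonals are longer than both sides, and its diameter is $2x+2h$.

Suppose $1/4<x<3/4$, $h\ge1$ and $|\beta|$ is small. The first car targets its image in the first line when $x>1/2$, and its image in the second line otherwise. These have bearings $-\pi/2$ and $5\pi/6$. The symmetric motion therefore obeys

$$\dot x=v\sin\beta,\qquad\dot h=v\sin(\tfrac\pi3-\beta),$$

$$(v,\dot\beta)=\begin{cases}\big(f(2x),\,-g(\frac\pi2+\beta)\big),&x>\frac12,\\[2pt]\big(f(2h),\ g(\frac{5\pi}6-\beta)\big),&x\le\frac12.\end{cases}\tag{25}$$

Since $v\le2K_1h$ and $0<\sin(\frac\pi3-\beta)<0.9$,

$$0\le\frac{\mathrm d}{\mathrm dt}\log f(2h)\le\frac{\dot h}h\le1.8K_1\le0.6K_2.\tag{26}$$

Start with $x=1/2$, $h=1$ and a sufficiently small $\beta=B_0>0$. Let $B_n$ and $h_n$ be the values of $|\beta|$ and $h$ at successive passages through $x=1/2$. We show inductively that these passages exist and that

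$$0<B_n\le B_0,\qquad f(2h_n)B_n^2\le f(2)B_0^2.\tag{27}$$

Apply Proposition-1 to the phase following passage $n$, until $x$ returns to $1/2$ or leaves $(1/4,3/4)$:

- If $x>1/2$, use the angle $\beta$, the constants $(a_0,a_1)=(g(\frac\pi2),g'(\frac\pi2))$, $\rho=1$ and $I=\int_{1/2}^x\mathrm ds/f(2s)$.
- If $x<1/2$, use the angle $-\beta$, the constants $(a_0,a_1)=(g(\frac{5\pi}6),g'(\frac{5\pi}6))$, $\rho=f(2h)$ and $I=\frac12-x$. The hypothesis on $\rho$ is (26).

In either case $|\beta|\le B_n$ and the duration is $O(B_n)$. Therefore

$$|x-\tfrac12|=O\big(f(2h_n)B_n^2\big)=O(B_0^2)<\tfrac14,$$

so the phase ends at $x=1/2$. If $\tau_n$ is its duration, (5) and $a_1\ge K_2$ give

$$\log\frac{B_{n+1}^2}{B_n^2}\le-\frac23a_1\tau_n(1-O(B_0))\le-0.6K_2\tau_n.\tag{28}$$

Together with (26) and the lower bound in (5), this proves (27) for $n+1$.

That lower bound also gives $1/B_{n+1}\le1/B_n+O(1)$. Thus $\sum B_n=\infty$ and $\sum\tau_n=\infty$, so the switches do not accumulate. Since $\dot h\ge f(\frac12)\sin(\frac\pi3-B_0)>0$, the diameter tends to infinity.

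By (28), $B_n\to0$. By (5), the fraction of time spent with $x<1/2$ then tends to

$$\frac{g(\pi/2)}{g(\pi/2)+g(5\pi/6)},$$

which equals $3/8$ for (2). For that controller, $\dot h/h$ tends to $\sqrt3K_1$ in these phases and to zero in the others. This proves (24).

It remains to check uniqueness in the full system. Between switches, every target is unique and every heading error stays away from $\pm\pi$. The field is therefore locally Lipschitz near the trajectory. At a switch $\beta\ne0$, so all possible velocities nearby move the three short sides strictly through length one in the same direction. Every solution thus passes immediately into the next Lipschitz regime, and the solution is unique.

Uniqueness and the compactness fact in section II imply that all solutions from sufficiently nearby states stay close to this one on any prescribed bounded interval. Choosing a time with $D(t)>R$ proves the last assertion. ∎

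## V. Conclusions

High-gain steering does not extend the rendezvous guarantee of the priority-zone protocol to cars that turn the shorter way. With the controller of [1] and any $K_2\ge K_1$, four sufficiently separated cars escape at a cubic rate from an open set of initial states. With $K_2\ge3K_1$, six cars can escape from a diameter of $3\varepsilon$ under every speed and steering law in the class (3). A repair at high steering gain must therefore leave this class or change the rule for choosing targets.

The constant $C$ has not been computed. It remains open whether an open set of states of diameter $O(\varepsilon)$ escapes to infinity at arbitrarily high gain. The double-integrator and aircraft controllers of [1] are not treated here.
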